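# Symplectic Neural Flows and Energy Drift: A Dichotomy and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A `SympFlow` is a neural network that is the exact flow of a time-dependent Hamiltonian. Its known a-posteriori energy estimate is linear in time, and holds equally for unconstrained networks. We ask whether symplecticity makes a given residual loss certify more. We study the worst-case ratio of the root-mean-square energy error to the root of the loss, over networks whose vector field is $\eta$-close in $C^1$ to the true one. For every smooth Hamiltonian and all but countably many training intervals, this ratio is $o(t)$ as $t\to\infty$ and $\eta\to0$ if and only if the linearized flow preserves no probability measure on the vectors transverse to the energy levels. For systems with a scaling symmetry, chaotic or not, it grows like $\sqrt t$ as $\eta\to0$, although the same error is repeated at every step. For non-degenerate integrable systems we find its order at all times: it is $\sqrt t+\eta^{1/4}t$.

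## 1 Introduction

A neural flow is trained on a short time interval and then iterated. One would like its training loss to certify the long simulation, and in particular its energy behavior.

Canizares, Murari, Schönlieb, Sherry and Shumaylov [1] introduced `SympFlow`, a neural flow that is symplectic by construction. Their Theorem 2 bounds the energy error by $C\varepsilon t$ when the residual is everywhere at most $\varepsilon$. They point out that any network with this residual obeys the same bound, and they observe slower growth in their experiments.

Training minimizes a mean square, and the network preserves the measure in which that mean is taken. This suggests a question which, to our knowledge, has not been considered.

> *For which Hamiltonians does the residual loss of a `SympFlow` certify a smaller mean-square energy error than the same loss certifies for an unconstrained network, and by how much?*

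We answer the first part in general, and the second part for two large classes of systems. The gain comes from the fact that the residual of a `SympFlow` is a symplectic gradient. When neighboring energy levels move at different speeds, such a field cannot keep pushing the same trajectories in the same direction.

### 1.1 Outline of the paper

Section 2 fixes the setting. Section 3 states the theorems and outlines their proofs. Section 4 treats examples, and Section 5 lists what remains open. Complete proofs are in the appendices.

### 1.2 Related work

**A-posteriori estimates.** Residual-based bounds for physics-informed networks, such as [2], do not use symplecticity. The closest result to ours is [1, Theorem 2].

**Perturbation theory.** Backward error analysis gives near-conservation of energy for symplectic integrators with small steps [3]. For learned symplectic maps of integrable systems, Chen and Tao [4] obtain $O(\varepsilon)$ action errors up to time $1/\varepsilon$. They assume that the error is small on a fixed complex neighborhood, and that the initial condition is near a Diophantine torus. Bounemoura [5] proves Nekhoroshev estimates for $C^k$-small autonomous perturbations of quasi-convex integrable systems, with $k\ge3$. Where these theories apply they can give far more than we do. They do not bound the drift by the training loss, and [4, 5] require integrability. Averaging over an ergodic flow goes back to Anosov and Kasuga, see [6].

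**Square-root growth and smoothing.** Brouwer [7] showed that independent round-off errors give energy errors of order $t^{1/2}$ and phase errors of order $t^{3/2}$. Our errors are deterministic and may be adversarial. For a planar linear shear, the first-order form of our estimate is dual to the integrated decay given by the Orr mechanism of fluid mechanics, see [8]. We also borrow three ideas from scattering theory: positive commutators imply Kato smoothness [9], wave packets on trapped rays obstruct it [10], and Hilbert–Schmidt operators are well behaved at almost every frequency [11].

**Constructions.** Our extremal example in the integrable case is a localized form of the accelerating bucket of a synchrotron [12]. To realize it by a network we use the classical splitting of a polynomial Hamiltonian into shears, see [13, 14].

### 1.3 Main contributions

- We characterize the Hamiltonians for which symplecticity improves the linear bound (Theorem 1).
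- We prove a square-root law in terms of the residual loss, with no arithmetic or mixing assumption. For integrable systems we match it by lower bounds at all times (Theorem 2).
- We prove the square-root law for every Hamiltonian and almost every training interval, when the residual is measured in a stronger norm (Theorem 3).

## 2 Methodology

Let $H\in C^\infty(\mathbb R^{2d})$, let $X=\mathbf J\nabla H$, and let $\phi_t$ be the flow of $X$. Vector fields act on functions as derivations, and $[Y,Z]=YZ-ZY$. Unmarked norms and inner products of functions are those of $L^2(\mathbb R^{2d})$.

### 2.1 The `SympFlow` and its defect

A `SympFlow` $\bar\psi_t$, $0\le t\le\Delta t$, is a finite composition of maps
$$(q,p)\mapsto\big(q,\;p-\nabla W(t,q)+\nabla W(0,q)\big),\qquad (q,p)\mapsto\big(q+\nabla W(t,p)-\nabla W(0,p),\;p\big),$$
each with its own smooth potential $W$. It is extended to all times by $\psi_{n\Delta t+s}=\bar\psi_s\circ(\bar\psi_{\Delta t})^n$. By [1, Sections 2.2 and 3], $\psi_t$ is the exact flow of a $\Delta t$-periodic Hamiltonian. We write this Hamiltonian as $H+\delta_t$ and call $\delta$ the *defect*.

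### 2.2 The loss and the energy error

The training domain $\Omega$ is compact and invariant under $\phi_t$. We do not assume that the network preserves it. We consider two settings, each with a first integral $P$.

- **(E)** $P=H$, with $|H|\le R$ on $\Omega$ and $|H|=R$ on $\partial\Omega$. After adding a constant to $H$, this covers energy shells and wells.
- **(I)** There are action-angle coordinates $(\theta,I)$ near $\Omega=\mathbb T^d\times\{|I|\le R\}$, with $H=h(I)$ and $P=I$.

Put $\Omega_r=\{x\in\Omega:|P(x)|\le r\}$. We fix $r<R$ such that $H$ has a regular point in $\Omega\cap\{|P|<r\}$. Constants $c,C>0$ depend only on $H,\Omega,r,\Delta t$.

The population form of the residual loss of [1] is
$$\mathcal L=\frac1{\Delta t}\int_0^{\Delta t}\!\!\int_\Omega|\partial_t\bar\psi_t-X\circ\bar\psi_t|^2\,dx\,dt=\frac1{\Delta t}\int_0^{\Delta t}\!\!\int_\Omega|\nabla\delta_t(\bar\psi_t(x))|^2\,dx\,dt .$$
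Put $\beta(t)=\|\nabla\delta_t\|_{C^1(\Omega)}$. We call the network *$\eta$-accurate* if $\int_0^{\Delta t}\beta\le\eta\Delta t$. For $F=H$ or $F=P$, define
$$\mathcal E_F(t)^2=\int_{\Omega_r}\min\{1,|F(\psi_t(x))-F(x)|^2\}\,dx ,$$
where the integrand is $1$ if $\psi_t(x)\notin\Omega$. The truncation is needed because the loss says nothing outside $\Omega$. The best possible a-posteriori constant is
$$\mathcal A(t,\eta)=\sup\big\{\mathcal E_H(t)^2/\mathcal L:\ \bar\psi\text{ is an $\eta$-accurate SympFlow with }\mathcal L>0\big\}.$$
The argument of [1] gives $\mathcal A\le Ct^2$ for small $\eta$ and $t\ge\Delta t$.

### 2.3 Two properties of the true flow

The linearized flow $(x,v)\mapsto(\phi_t(x),D\phi_t(x)v)$ conserves $\nabla H(x)\cdot v$. An *isochronous measure* is an invariant probability measure of this flow on
$$\{(x,v):\ x\in\Omega,\ |P(x)|<R,\ \nabla H(x)\cdot v=1\}.$$
For example, a family of periodic orbits parameterized by the energy carries one wherever the derivative of the period vanishes.

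Let $U_tf=f\circ\phi_t$, a unitary group on $L^2(\Omega)$. We call $\Delta t$ *resonant* if $U_tf=e^{i\lambda t}f$ for all $t$, for some $f\ne0$ and some $\lambda\ne0$ with $\lambda\Delta t\in2\pi\mathbb Q$. Since $L^2(\Omega)$ is separable, only countably many $\Delta t$ are resonant.

## 3 Theoretical analysis of the energy drift

**Theorem 1 (Dichotomy).** *In setting (E), let $\Delta t$ be non-resonant.*

*(a) If there is no isochronous measure, then for every $r<R$ we have $\mathcal A(t,\eta)/t^2\to0$ as $(t,\eta)\to(\infty,0)$.*

*(b) If there is one, then for $r$ close enough to $R$ we have $\mathcal A(t,\eta)\ge ct^2$ for all $t\ge\Delta t$ and all $\eta>0$.*

*Outline of the proof.* Rapidly oscillating defects are governed by
$$\Theta_r(T)=\sup\Big\{\int_0^T\frac{(\nabla H(x)\cdot v)^2}{|D\phi_s(x)v|^2}\,ds:\ x\in\Omega,\ |P(x)|<r,\ v\ne0\Big\}.$$

1. Without an isochronous measure, $\Theta_r(T)=o(T)$.
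2. The smooth part of the defect is handled by the mean ergodic theorem.
3. Conversely, wave packets give $\mathcal A(t,\eta)\ge c\,t\,\Theta_r(t/2)$.

The details are in Appendices B and D.

**Theorem 2 (Square-root law).** *Let $\Delta t>0$ be arbitrary. The following bounds hold for all $t\ge\Delta t$ and $0<\eta\le c$.*

*(a) In setting (E), suppose that $[Z,X]=X$ for a smooth vector field $Z$ defined near $\Omega$. Then*
$$ct\le\mathcal A(t,\eta)\le C\Big(t+\frac{t^2}{\log(1/\eta)}\Big).$$

*(b) In setting (I), suppose that $\det\nabla^2h\neq0$ on $\{|I|\le R\}$. Then*
$$c\,(t+\sqrt\eta\,t^2)\le\mathcal A(t,\eta)\le C\,(t+\sqrt\eta\,t^2).$$
*The upper bound also holds for $\mathcal E_I(t)^2/\mathcal L$.*

*Outline of the proof.* Let $a_t(x)$ be the rate at which the trajectory starting from $x$ loses energy at time $t$.

1. An integration by parts gives $(t-s)\langle a_s,a_t\rangle\approx\langle b_s,a_t\rangle-\langle a_s,b_t\rangle$, where $b$ is also controlled by the loss. This uses the fact that the residual is a symplectic gradient.
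2. The correlations of $a$ therefore have the kernel $1/(t-s)$. The boundedness of the Hilbert transform gives $\|\int_0^Ta_t\,dt\|^2\le C\mathcal LT$.
3. The error in step 1 is harmless up to $T\asymp\log(1/\eta)$ in (a), and up to $T\asymp\eta^{-1/2}$ in (b).

The details are in Appendices C and D.

**Theorem 3 (Arbitrary Hamiltonians).** *In setting (E), for almost every $\Delta t>0$ the following holds. If*
$$\varepsilon^2:=\frac1{\Delta t}\int_0^{\Delta t}\|\nabla\delta_t\|^2_{C^{d+2}(\Omega)}\,dt\le c,$$
*then $\mathcal E_H(t)^2\le C\varepsilon^2\big(t+t^2/\log(1/\varepsilon)\big)$ for all $t\ge\Delta t$.*

We prove this in Appendix E.

**Remark 1.** Symplecticity is essential. Add to $X$ the field $\kappa\rho(H)\nabla H$, where $\rho\ge0$ is a cutoff. The loss is $O(\kappa^2)$, while the integral of the energy changes by $\kappa t\int\rho|\nabla H|^2$ to first order in $\kappa$. Volume preservation is not enough either. In setting (I) with $d\ge2$, a divergence-free field $u(I)\cdot\partial_I$ gives linear drift.

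**Remark 2.** Under the hypotheses of Theorem 2(b), integrating $\dot\theta=\nabla h(I)+\partial_I\delta$ gives
$$\|\psi_t-\phi_t\|_{L^2(\Omega_r)}\le C\sqrt{\mathcal L}\,t^{3/2}\qquad\text{for }\Delta t\le t\le\eta^{-1/2}.$$
Both of Brouwer's exponents thus appear without randomness.

**Remark 3.** The defects in Appendix D have $\|\delta\|/\|\nabla\delta\|$ as small as we like. Adding the Hamiltonian matching term of [1] to $\mathcal L$ therefore changes none of the bounds in Theorems 1 and 2.

## 4 Examples

### 4.1 One degree of freedom

On an annulus of regular closed orbits, an isochronous measure exists exactly when the period has an interior critical point as a function of the energy. The librating pendulum has none, and Theorem 2(b) applies to it. For the harmonic oscillator $H=(q^2+p^2)/2$, the period is constant and $\Delta t=1$ is non-resonant. Here the residual loss certifies no better order of growth than it does without symplecticity.

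### 4.2 Homogeneous potentials

Let $H=|p|^2/2+W(q)$, where $W$ is a positive definite homogeneous polynomial of degree $k>2$. Then
$$Z=\frac{2\,q\cdot\partial_q+k\,p\cdot\partial_p}{k-2}$$
satisfies $[Z,X]=X$. Theorem 2(a) thus covers $W=q_1^2q_2^2+\gamma(q_1^4+q_2^4)$, which for small $\gamma>0$ is a standard model of chaos.

### 4.3 Hénon–Heiles system

Theorems 1 and 3 apply in the well below the escape energy $1/6$. We have not determined which alternative of Theorem 1 holds.

## 5 Conclusions and further work

For non-resonant training intervals, symplecticity improves the mean-square energy certificate exactly when the system has no isochronous measure. For systems with a scaling symmetry or a non-degenerate twist, it turns $t$ into $\sqrt t$.

Our bounds use the population loss, and they need $\eta$ to be small, which that loss does not ensure. The lower bound in Theorem 2(b) shows that this requirement cannot be dropped. It suggests penalizing the Jacobian of the residual during training. We do not know whether the logarithms in Theorems 2(a) and 3 are necessary.

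## Appendix A. Reduction to one time window

Put $K_j=\Omega_{r+j(R-r)/7}$ for $0\le j\le6$. Let $T$ be a positive multiple of $\Delta t$, and assume that
$$B:=\int_0^T\beta\le\eta T\le c .$$
Inside $\Omega$, the quantity $P$ changes along network trajectories at rate at most $C\beta$. So a trajectory that meets $K_j$ during $[0,T]$, with $j\le5$, lies in $K_{j+1}$ throughout $[0,T]$. Since $\psi_t$ preserves volume, $\varrho(t)=\|\nabla\delta_t\|_{L^2(K_5)}$ satisfies $\int_0^T\varrho^2\le T\mathcal L$.

Choose a smoothly bounded open set $O$ with $K_4\subset O\subset K_5$. On each of its finitely many components, let $c_t$ be the mean of $\delta_t$. Let $w$ be a smooth function of $P$, equal to $1$ on $K_3$ and supported in $K_4$. Define $g_t=w(\delta_t-c_t)$, extended by zero. By Poincaré's inequality,
$$\|g_t\|_{H^1}\le C\varrho(t).$$

For each component $P_j$ of $P$, let $V_j=\mathbf J\nabla P_j$, and set
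$$a_t^j=(V_jg_t)\circ\psi_t,\qquad A_t=\int_0^ta_s\,ds .$$
Since $\frac d{dt}P_j\circ\psi_t=-(V_j\delta_t)\circ\psi_t$, we have $P\circ\psi_t-P=-A_t$ on $K_2$ for $t\le T$.

**Lemma 1.** *If $t=nT+t'$ with $0\le t'<T$, then $\mathcal E_P(t)\le C(n\|A_T\|+\|A_{t'}\|)$.*

*Proof.* Let $\chi$ be a smooth function of $P$, equal to $1$ on $K_0$ and supported in $K_1$. Put $f=(\chi,\chi P)$, extended by zero.

Let $x\in K_0$. If $y\in\Omega$, then $|P(y)-P(x)|\le(1+R)|f(y)-f(x)|$. If $y\notin\Omega$, then $|f(y)-f(x)|\ge1$. Hence $\mathcal E_P(t)\le C\|f\circ\psi_t-f\|$.

For $s\le T$, the function $f\circ\psi_s-f$ vanishes outside $K_2$ and is bounded by $C|A_s|$ on $K_2$. Now telescope along $\psi_t=\psi_{t'}\circ\psi_T^n$, using volume preservation. ∎

Note that $\mathcal E_H\le C\mathcal E_P$. Lemma 1 gives, for any $D>0$,
$$\|A_s\|^2\le D(s+\Delta t)\ \text{ for all }s\le T\quad\Longrightarrow\quad\mathcal E_P(t)^2\le CD\,(t+t^2/T)\ \text{ for all }t\ge\Delta t.\tag{1}$$

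We also record how the network transports vector fields. Let $x_t=\psi_t(x)$ stay in $K_6$. Put $Y_t=\mathbf J\nabla\delta_t$ and, for $s\le t$, put $\Phi(t,s)=D(\psi_t\circ\psi_s^{-1})(x_s)$. If $[V,X]=0$, then
$$e_V:=\Phi(t,s)V(x_s)-V(x_t)\quad\text{satisfies}\quad\partial_te_V=D(X+Y_t)\,e_V+[V,Y_t].$$
Gronwall's inequality gives
$$|e_V|\le Ce^{CT}\int_s^t\beta.\tag{2}$$

## Appendix B. Proof of Theorem 1(a)

Write $\Theta=\Theta_{r'}$, where $K_6=\Omega_{r'}$. For a family $f=(f_s)$ of functions supported in $K_5$, put
$$\mathcal D_Tf=\int_0^TU_sXf_s\,ds,\qquad\|f\|_T^2=\int_0^T\|f_s\|^2\,ds .$$

### Step 1: $\Theta(T)=o(T)$

Suppose not. Take orbit segments of the normalized linearized flow, on the unit sphere bundle over $K_6$, whose lengths tend to infinity and on which the mean of $(\nabla H\cdot v)^2$ stays above a positive constant. A weak limit of their time averages is an invariant measure that gives positive mass to the invariant set $\{\nabla H\cdot v\ne0\}$. Restrict it to that set, normalize it, and push it forward by $v\mapsto v/(\nabla H\cdot v)$. The result is an isochronous measure, a contradiction.

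### Step 2: High frequencies

We claim that for every $T$ there is $C_T$ such that
$$\|\mathcal D_Tf\|\le\big(\sqrt{\Theta(T)}+1\big)\|\nabla f\|_T+C_T\|f\|_T.\tag{3}$$

Put $F_s=f_s\circ\phi_s$. Then $\mathcal D_Tf=X\int_0^TF_s\,ds$ and $(D\phi_s)^{-\top}\nabla F_s=(\nabla f_s)\circ\phi_s$. Choose smooth functions $\chi_j$, each supported within distance $\sigma$ of a point $z_j\in K_5$, with $\sum\chi_j^2=1$ on $K_5$. Let $\Phi_{j,s}=D\phi_s(z_j)$.

For $\xi=\mathbf Jv$ we have $X(z_j)\cdot\xi=\nabla H(z_j)\cdot v$. Symplecticity also gives $|\Phi_{j,s}^{-\top}\xi|=|\Phi_{j,s}v|$. So Plancherel's theorem, with the Cauchy–Schwarz inequality in $s$ at each frequency $\xi$, yields
$$\Big\|X(z_j)\cdot\nabla\!\int_0^T\chi_jF_s\,ds\Big\|^2\le\Theta(T)\int_0^T\|\Phi_{j,s}^{-\top}\nabla(\chi_jF_s)\|^2\,ds .$$
Sum over $j$ and take square roots. On both sides, replacing the coefficients at $z_j$ by their values at $x$ costs at most $C_T\sigma\|\nabla f\|_T$. Moving $\chi_j$ past the derivative costs at most $C_{T,\sigma}\|f\|_T$. Taking $\sigma$ small proves (3).

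### Step 3: Periodic defects

Fix $\alpha>0$. By Step 1 there is a multiple $T_1$ of $\Delta t$ such that $\sqrt{\Theta(T)}+1\le\alpha\sqrt T$ for all $T\ge T_1$.

Let $g^{\rm lo}$ be the spatial mollification of $g$ at a small scale $\ell$, and let $g^{\rm hi}=g-g^{\rm lo}$. Then $\|\nabla g^{\rm hi}_s\|\le2\|\nabla g_s\|$ and $\|g_s^{\rm hi}\|\le\ell\|\nabla g_s\|$. Fix $\ell$ so small that (3) gives $\|\mathcal D_{T_1}g^{\rm hi}\|\le C\alpha T_1\sqrt{\mathcal L}$. By periodicity, the same bound holds with $T_1$ replaced by any of its multiples.

For the smooth part,
$$\mathcal D_{N\Delta t}\,g^{\rm lo}=\sum_{n<N}U_{n\Delta t}X\bar g,\qquad\bar g=\int_0^{\Delta t}U_sg_s^{\rm lo}\,ds .$$
By non-resonance and the spectral theorem, every function fixed by $U_{\Delta t}$ is fixed by all $U_t$. It is therefore orthogonal to $X\bar g$. The mean ergodic theorem shows that the sum is $o(N)$.

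The functions $X\bar g/\sqrt{\mathcal L}$ are bounded in $H^1$, so by Rellich's theorem they lie in a compact subset of $L^2(\Omega)$. The convergence is thus uniform over networks. We can therefore fix a multiple $T$ of $T_1$, independent of the network, such that
$$\|\mathcal D_Tg\|\le C\alpha T\sqrt{\mathcal L}.$$

### Step 4: The network flow

Keep this $T$ and let $\eta\to0$. By Gronwall's inequality, $\psi_s\circ\phi_s^{-1}$ tends to the identity in $C^1(K_5)$, uniformly for $s\le T$. Put $\tilde g_s=g_s\circ\psi_s\circ\phi_s^{-1}$, which is supported in $K_5$. For small $\eta$,
$$\|\nabla\tilde g_s\|\le2\|\nabla g_s\|,\qquad\|\tilde g_s-g_s\|=o(1)\,\|g_s\|_{H^1}.$$
The second estimate holds because $L^2$ isometries that converge strongly converge uniformly on compact sets.

By (2) with $V=X$, we have $\|A_T-\mathcal D_T\tilde g\|=o(1)\sqrt{\mathcal L}$. Apply (3) to $\tilde g-g$ and Step 3 to $g$. For all small $\eta$ this gives $\|A_T\|\le C\alpha T\sqrt{\mathcal L}$.

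Also $\|A_{t'}\|\le CT\sqrt{\mathcal L}$ for $t'\le T$. Lemma 1 now yields $\mathcal E_H(t)\le C\sqrt{\mathcal L}\,(\alpha t+T)$, with $C$ independent of $\alpha$. ∎

## Appendix C. Upper bounds in Theorem 2

We use two classical facts [15]. Convolution with the principal value of $1/t$ has norm $\pi$ on $L^2(\mathbb R)$, also for functions with values in a Hilbert space. Consequently, for every $u$,
$$\iint_{0<s<u<t<T}\frac{\varrho(s)\varrho(t)}{t-s}\,ds\,dt\le\pi\int_0^T\varrho^2.\tag{4}$$

In both parts of the theorem, each $V=V_j$ commutes with $X$ and has a partner $Z$ such that
$$[Z,X]=V,\qquad[Z,V]=\lambda V,\qquad\lambda\text{ constant}.\tag{5}$$
In (a), $V=X$ and $\lambda=1$. In (b), $V=\partial_{\theta_j}$, $Z=(M^{-1}\mathbf e_j)\cdot\partial_I$ and $\lambda=0$. Here $M=\nabla^2h$ and $\mathbf e_j$ is the $j$th unit vector.

### Step 1: A correlation identity

Put $m=\frac12(\lambda+\operatorname{div}Z)$ and $L=Z+m$. Taking divergences in (5) gives $Xm=Vm=0$. For smooth $f$, and for smooth $g$ supported in the interior of $\Omega$, we claim that
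$$\int Vg\,Lf=\int Lg\,Vf.\tag{6}$$
Indeed, integration by parts gives
$$\int(Vg\,Zf-Zg\,Vf)=\int g\,\big([Z,V]f+\operatorname{div}Z\;Vf\big)=2\int m\,g\,Vf,$$
while $\int m\,(f\,Vg-g\,Vf)=-2\int m\,g\,Vf$.

For $s<t$, apply (6) to $g=g_s$ and $f=g_t\circ\psi_t\circ\psi_s^{-1}$, and change variables by $\psi_s$. Put $b_t^j=(Lg_t)\circ\psi_t$ and
$$e_Z=\Phi(t,s)Z(x_s)-Z(x_t)-(t-s)V(x_t),\qquad e_m=m(x_s)-m(x_t).$$
We obtain
$$(t-s)\langle a^j_s,a^j_t\rangle=\langle b^j_s,a^j_t\rangle-\langle a^j_s,b^j_t\rangle+E_j(s,t),\tag{7}$$
$$E_j(s,t)=\langle b^j_s,\,dg_t(e_V)\rangle-\langle a^j_s,\,dg_t(e_Z)+e_m\,g_t\rangle,$$
where $g_t$ and $dg_t$ are evaluated at $x_t$. Note that $\|a_t\|+\|b_t\|\le C\varrho(t)$. Since $Xm=0$, we also have $|e_m|\le C\int_s^t\beta$.

### Step 2: The Hilbert transform

Let $T'\le T$. We have $\|A_{T'}\|^2=2\iint_{0<s<t<T'}\langle a_s,a_t\rangle$. Divide (7) by $t-s$ and integrate over $t-s>\epsilon$. The first two terms on the right combine into
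$$\iint_{|t-s|>\epsilon}\frac{\langle b_s,a_t\rangle}{t-s}\,ds\,dt .$$
Letting $\epsilon\to0$ and writing $E=\sum_jE_j$, we get
$$\|A_{T'}\|^2\le C\mathcal LT+2\,\Big|\iint_{0<s<t<T'}\frac{E(s,t)}{t-s}\,ds\,dt\Big|.\tag{8}$$
By Fubini's theorem and (4), any part of $E$ bounded by $\Lambda\varrho(s)\varrho(t)\int_s^t\beta$ contributes at most
$$2\pi\Lambda B\,\mathcal LT.\tag{9}$$

### Step 3: Proof of (a)

By (5), $\partial_te_Z=D(X+Y_t)\,e_Z+[Z+(t-s)V,Y_t]$. Hence $e_Z$ also satisfies (2), and (9) applies to all of $E$ with $\Lambda=Ce^{CT}$. It follows that $\sup_{T'\le T}\|A_{T'}\|^2\le C\mathcal LT$ whenever $\eta Te^{CT}\le c$.

This holds for every multiple of $\Delta t$ up to some $T\asymp\log(1/\eta)$. The bound follows from (1).

### Step 4: The variational equation in case (b)

We work in action-angle coordinates, which changes $\beta$ and $\varrho$ by bounded factors. Assume that $\eta T^2\le c$, so that $TB\le c$. Write $\mu=\int_s^t\beta$.

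Let $(\xi,\zeta)$ be the angle and action components of a vector transported by $\Phi(t,s)$, and put $\nu=M(I(x_t))\zeta$. Since $\dot I=O(\beta)$,
$$\dot\xi=\nu+O(\beta)(|\xi|+|\nu|),\qquad\dot\nu=Q(t)\xi+O(\beta)|\nu|,$$
where $Q=-M\nabla_\theta^2\delta_t(x_t)=O(\beta)$. Use the norm $|\xi|/T+|\nu|$. In this norm the system has growth rate at most $1/T+CT\beta$, so its propagator is bounded on $[0,T]$. The same is true of the model system $\dot\xi=\nu$, $\dot\nu=Q\xi$.

Let $S(t,s)$ solve $\partial_t^2S=QS$ with $S(s,s)=0$ and $\partial_tS(s,s)=\mathrm{Id}$. Then $|S|\le CT$. We use two sets of initial data.

- The vector $V$ has initial data $(\xi,\nu)=(\mathbf e_j,0)$. We get successively $|\xi|\le C$, $|\nu|\le C\mu$ and $|\xi-\mathbf e_j|\le CT\mu$.
- The vector $Z$ has initial data $(0,\mathbf e_j)$. We get $|\xi|\le CT$ and $|\nu-\mathbf e_j|\le CT\mu$. The terms omitted in the model have norm $O(\beta)$, so Duhamel's formula gives $\xi=S(t,s)\mathbf e_j+O(T\mu)$.

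Therefore
$$E(s,t)=-\big\langle a_t,\,(S(t,s)-(t-s)\mathrm{Id})\,a_s\big\rangle+O\big(T\mu\,\varrho(s)\varrho(t)\big).\tag{10}$$
By (9), the last term contributes at most $C\mathcal LT$ to (8).

### Step 5: Absorbing the remaining term

Applying Duhamel's formula twice gives
$$S(t,s)-(t-s)\mathrm{Id}=\int_s^t(t-u)(u-s)\,Q(u)\,du+\iint_{s<u<v<t}(t-v)(u-s)\,Q(v)S(v,u)Q(u)\,du\,dv.\tag{11}$$

Fix $u\le v$. For $s<u$ and $t>v$, put $k(s,t)=(t-v)(u-s)/(t-s)$. With $y=u-s$, $z=t-v$ and $l=v-u$, we compute
$$k_1:=-\partial_s\partial_tk=\frac{2yz+l(y+z+l)}{(y+z+l)^3}\ge0 .$$
Since $k$ vanishes for $s=u$ and for $t=v$, we have $k(s,t)=\int_s^u\int_v^tk_1$. The total mass of $k_1$ on $[0,u]\times[v,T']$ is thus $k(0,T')\le T$.

Let $A_*=\sup_{t\le T}\|A_t\|$. For any bounded matrix function $N(x)$, Fubini's theorem gives
$$\Big|\int_0^u\!\!\int_v^{T'}k\,\langle a_t,Na_s\rangle\,dt\,ds\Big|=\Big|\int_0^u\!\!\int_v^{T'}k_1\,\langle A_{T'}-A_t,NA_s\rangle\,dt\,ds\Big|\le2T\|N\|_\infty A_*^2 .$$
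Apply this to (11), with $N=Q(u)$ and with $N=Q(v)S(v,u)Q(u)$. The first term of (10) then contributes at most $C(TB+T^2B^2)A_*^2$ to (8). Taking the supremum over $T'$, we find
$$A_*^2\le C\mathcal LT+C\,\eta T^2A_*^2 .$$
Hence $A_*^2\le C\mathcal LT$ for every multiple $T$ of $\Delta t$ with $\eta T^2\le c$. Now (1), with $T\asymp\eta^{-1/2}$, proves the upper bound in (b). ∎

## Appendix D. Lower bounds

### Step 1: Realizing a prescribed defect

**Lemma 2.** *Let $\mathcal K_t$, $0\le t\le\Delta t$, be a piecewise continuous family of smooth Hamiltonians, and let $\mathbb B$ be a ball. There are `SympFlow`s, with $\tanh$ networks as potentials, whose Hamiltonians converge to $\mathcal K$ in $L^2([0,\Delta t];C^2(\mathbb B))$.*

*Proof.* By density, we may assume that $\mathcal K$ is a step function of $t$ whose values are polynomials.

Powers of the linear forms $\mathbf a\cdot q+\mathbf b\cdot p$ with all $\mathbf a_i\ne0$ span the polynomials. So each value of $\mathcal K$ is a finite sum $\sum_jW_j(q+\Sigma_jp)$ with diagonal matrices $\Sigma_j$. The time-$\tau$ flow of a summand is the shear with potential $\tau W_j(q)$, conjugated by the shear $(q,p)\mapsto(q+\Sigma_jp,p)$. Let $F(\tau)$ be the composition of these flows. As a path in $\tau$, it is generated by the given polynomial plus a term that is $O(\tau)$ in $C^2(\mathbb B)$.

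Refine the steps into intervals $J_1,\dots,J_n$ of length at most $\sigma$, and let $F_i$ be the path associated with $J_i$. For $i\ge2$, choose $\chi_i\in C_c^\infty(J_i;[0,1])$ such that $\sum\chi_i\to1$ in $L^2$ as $\sigma\to0$. Put $\tau_i(t)=\int_0^t\chi_i$ and
$$\bar\psi_t=F_n(\tau_n(t))\circ\dots\circ F_2(\tau_2(t)).$$
Multiply every $\Sigma_j$ by a smooth function of $t$ that vanishes at $0$ and equals $1$ after $J_1$. This does not change $\bar\psi_t$, because all $\tau_i$ vanish on $J_1$. Every shear is now the identity at $t=0$, so $\bar\psi$ is a `SympFlow`.

On $J_i$, the earlier blocks are constant and the later ones are the identity. The Hamiltonian there is $\chi_i(t)(\mathcal K_t+O(\sigma))$, as required.

Finally, $\tanh$ networks are dense in $C^4$ on compact sets [16, Theorem 4.1]. By the composition formula [1, Proposition 1], the Hamiltonian depends continuously on the potentials in the norms concerned. ∎

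### Step 2: A defect that follows one orbit

Fix $t\ge\Delta t$ and an orbit $x_s=\phi_s(x_0)$ in $\Omega\cap\{|P|<r\}$ such that the points $x_{n\Delta t}$ are all distinct. Let $G_s$ be a piecewise continuous family of smooth functions, supported in a fixed ball and zero for $s\notin[0,2t]$. Consider
$$\dot y_s=DX(x_s)\,y_s+\mathbf J\nabla G_s(y_s),\qquad\mathsf e(s)=\nabla H(x_s)\cdot y_s .\tag{12}$$
Either the original coordinates or action-angle coordinates may be used.

**Lemma 3.** *If $|\nabla^2G_s|\le c\eta$, then*
$$\mathcal A(t,\eta)\ge c\;\frac{\sum_{0\le n\Delta t\le t}\int|\mathsf e(n\Delta t+t)-\mathsf e(n\Delta t)|^2\,dy_0}{\int_0^{2t}\|\nabla G_s\|^2\,ds}.\tag{13}$$

*Proof.* Define the periodic defect
$$\delta_s(x)=\ell^2\sum_{n\in\mathbb Z}G_{s+n\Delta t}\big((x-x_{s+n\Delta t})/\ell\big).$$
For small $\ell$, the summands have disjoint supports inside $\{|P|<r\}$. Hence $\beta\le\eta/2$ and $\mathcal L\le C\ell^{2d+2}\int\|\nabla G_s\|^2\,ds$.

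In the variable $y=(x-x_s)/\ell$, the equations of $H+\delta$ converge to (12) locally uniformly as $\ell\to0$. By periodicity, the initial point $x_{n\Delta t}+\ell y_{n\Delta t}$ changes its energy during $[0,t]$ by
$$\ell\,\big(\mathsf e(n\Delta t+t)-\mathsf e(n\Delta t)\big)+o(\ell),$$
uniformly for bounded $y_0$. Different values of $n$ give disjoint sets of initial points, and (12) preserves volume. So the lower limit of $\mathcal E_H(t)^2/\mathcal L$ is at least the right side of (13).

For each fixed $\ell$, apply Lemma 2 to $H+\delta$ on a ball containing a neighborhood of $\Omega$. By Gronwall's inequality, the values of $\mathcal L$, $\int\beta$ and $\mathcal E_H(t)$ for the networks converge to those for $H+\delta$. ∎

Under the hypotheses of Theorem 1 or Theorem 2, admissible points $x_0$ are dense among the regular points of $H$ in $\Omega\cap\{|P|<r\}$. Otherwise, by Baire's theorem, some $\phi_{n\Delta t}$ with $n\ge1$ is the identity on an open set of regular points.

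- In Theorem 1, take $f$ supported in that set with $Xf\not\equiv0$. It is fixed by $U_{n\Delta t}$ but not by all $U_s$, which makes $\Delta t$ resonant.
- In Theorem 2, (5) gives $D\phi_sZ=(Z+sV)\circ\phi_s$. This forces $V=0$ on that set, which is false.

### Step 3: Wave packets

Choose $v_0$ with $\nabla H(x_0)\cdot v_0=1$, and put $\Phi_s=D\phi_s(x_0)$ and $v_s=\Phi_sv_0$. For a nonzero bump function $\chi$, take
$$G_s(y)=\kappa\,\gamma(s)\,\Gamma(\Phi_s^{-1}y),\qquad\gamma(s)=\frac{\mathbf 1_{[t/2,\,t]}(s)}{|v_s|^2},\qquad\Gamma(z)=\chi(z)\,\frac{\sin(k\,\mathbf Jv_0\cdot z)}k .$$
Then $z_s=\Phi_s^{-1}y_s$ solves $\dot z=\kappa\gamma\,\mathbf J\nabla\Gamma(z)$, and $\mathsf e(s)=\nabla H(x_0)\cdot z_s$.

Let $\kappa\to0$ and then $k\to\infty$. Each term with $n\Delta t\le t/2$ in the numerator of (13) is asymptotic to $\frac12\kappa^2\|\chi\|^2(\int\gamma)^2$. Since $|\Phi_s^{-\top}\mathbf Jv_0|=|v_s|$, the denominator is asymptotic to $\frac12\kappa^2\|\chi\|^2\int\gamma$. Hence $\mathcal A(t,\eta)\ge ct\int\gamma$. Taking the supremum over $v_0$ and the dense set of admissible $x_0$ gives
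$$\mathcal A(t,\eta)\ge c\,t\,\Theta_r(t/2).\tag{14}$$

Since $\Theta_r(t/2)\ge\Theta_r(\Delta t/2)>0$, this proves the lower bound $ct$ in both parts of Theorem 2.

Now let $\mathfrak m$ be an isochronous measure, and take $r$ so large that $\{|P|<r\}$ has positive mass. Restrict $\mathfrak m$ to this invariant set and normalize it. Averaging the integral that defines $\Theta_r$ gives $\Theta_r(T)\ge T\int|v|^{-2}\,d\mathfrak m$. With (14), this proves Theorem 1(b).

### Step 4: An accelerating bucket

It remains to show that $\mathcal A(t,\eta)\ge c\sqrt\eta\,t^2$ in Theorem 2(b). By Step 3 we may assume that $t\ge C\eta^{-1/2}$.

Fix an admissible regular point $x_0$ and use action-angle coordinates, with $y=(\xi,\zeta)$. Without $G$, equation (12) reads $\dot\xi=M\zeta$, $\dot\zeta=0$. Moreover $\mathsf e=\omega\cdot\zeta$, where $\omega=\nabla h\ne0$. Rotating $\xi$ and $\zeta$ together, we may assume that $M=\operatorname{diag}(m_1,\dots,m_d)$ and $\omega_1\ne0$. Write $\xi=(\xi_1,\xi')$ and $\zeta=(\zeta_1,\zeta')$.

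Choose $\Gamma\in C_c^\infty(\mathbb R^2)$ with $\Gamma(u,z)=u^2/(2m_1)-u$ on $[-1,1]^2$. Choose a cutoff $\chi$ equal to $1$ on $\{|\xi'|\le2,\ |\zeta'|\le1\}$, and omit it if $d=1$. Put $\kappa=c\eta$ and $\Lambda=1+2t\|M\|$. For $0\le s\le2t$, define
$$G_s=\kappa\,\Gamma(u,z)\,\chi(\xi'/\Lambda,\zeta'),\qquad u=\xi_1-\tfrac12\kappa m_1s^2,\qquad z=\zeta_1-\kappa s .$$
Then $|\nabla^2G_s|\le C\kappa$, and the denominator of (13) is at most $C\kappa^2t\Lambda^{d-1}$.

Where $\chi=1$ and $|u|,|z|\le1$, equation (12) becomes $\dot u=m_1z$, $\dot z=-\kappa u/m_1$, with $\zeta'$ constant. This conserves $u^2+m_1^2z^2/\kappa$. For $\kappa\le m_1^2$, the initial points with
$$u^2+m_1^2z^2/\kappa\le1,\qquad|\xi'|\le\Lambda,\qquad|\zeta'|\le1$$
therefore stay in that region until time $2t$. They fill a volume $c\sqrt\kappa\,\Lambda^{d-1}$.

For these points, $\mathsf e$ changes by $\omega_1\kappa t+O(\sqrt\kappa)$ over any interval of length $t$. Since $t\ge C\eta^{-1/2}$, the first term dominates. The numerator of (13) is thus at least $c\,t\cdot\kappa^2t^2\cdot\sqrt\kappa\,\Lambda^{d-1}$, and the quotient is at least $c\sqrt\eta\,t^2$. ∎

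## Appendix E. Proof of Theorem 3

### Step 1: One spectral measure for all defects

Write $U_s=\int e^{is\lambda}\,d\Pi(\lambda)$, and let $(f_j)$ be an orthonormal basis of $H_0^{d+3}(O)$. By Maurin's theorem [17], for a bounded open set $O\subset\mathbb R^n$ the inclusion $H_0^{k+l}(O)\subset H_0^l(O)$ is Hilbert–Schmidt when $k>n/2$. We use $n=2d$, $k=d+1$ and $l=2$. The measure $\mu=\sum_j\|\Pi(\cdot)f_j\|^2$ then satisfies
$$\int(1+\lambda^4)\,d\mu=\sum_j\big(\|f_j\|^2+\|X^2f_j\|^2\big)<\infty .$$
By the Cauchy–Schwarz inequality, $\|\Pi(\cdot)f\|^2\le\|f\|_{H^{d+3}}^2\,\mu$ for all $f\in H_0^{d+3}(O)$. Hence
$$\Big\|\sum_{n<N}U_{n\tau}Xf\Big\|^2\le\|f\|^2_{H^{d+3}}\int\lambda^2\,\frac{\sin^2(N\tau\lambda/2)}{\sin^2(\tau\lambda/2)}\,d\mu(\lambda).\tag{15}$$

### Step 2: Almost every training interval

Let $\tau\in[1/b,b]$. Where $|\tau\lambda|\le\pi$, the integrand in (15) is at most $\pi^2b^2$.

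Elsewhere, let $2\pi k$ be a multiple of $2\pi$ nearest to $\tau|\lambda|$. Then $1\le k\le b|\lambda|/\pi$, and $|\sin(\tau\lambda/2)|\ge b^{-1}\big|\tau-2\pi k/|\lambda|\big|$. Define a measure $\nu$ by
$$\int F\,d\nu=\int\lambda^2\sum_{1\le k\le b|\lambda|/\pi}F\big(2\pi k/|\lambda|\big)\,d\mu(\lambda).$$
It is finite because $\int|\lambda|^3\,d\mu<\infty$. The integral in (15) is at most
$$C_b+C_b\,N\int\frac{N\,d\nu(\sigma)}{1+N^2(\tau-\sigma)^2}.$$
The Poisson maximal function of a finite measure is finite almost everywhere [15]. So for almost every $\tau$, the integral in (15) is at most $C_\tau N$ for all $N$. Let $\Delta t$ be such a value of $\tau$.

### Step 3: The network flow

The function $f=\int_0^{\Delta t}U_sg_s\,ds$ is supported in $K_4$ and satisfies $\|f\|_{H^{d+3}}\le C\varepsilon$. An incomplete period contributes at most $C\varepsilon$ to $\mathcal D_tg$. Thus (15) gives $\|\mathcal D_tg\|^2\le C\varepsilon^2(t+\Delta t)$.

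The network is $C\varepsilon$-accurate. By Gronwall's inequality, $|\psi_s-\phi_s|\le Ce^{CT}\varepsilon$ on $K_5$ for $s\le T$. Therefore, for $t\le T$,
$$\|A_t-\mathcal D_tg\|\le Ce^{CT}\varepsilon\int_0^T\|g_s\|_{C^2}\,ds\le CTe^{CT}\varepsilon^2 .$$
This is at most $\varepsilon$ for a suitable $T\asymp\log(1/\varepsilon)$. The theorem follows from (1). ∎
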